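\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\smin}{\sigma_{\min}}

\begin{document}
\title{The exact worst-case growth rate of the pivoted QLP decomposition and its iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The pivoted QLP decomposition estimates singular values by two sweeps of QR with column pivoting, and further sweeps may be added. We determine the exponential growth rate of its worst-case error for every number $t$ of sweeps. Over matrices of order $n$, the largest ratio between an estimate and the corresponding singular value is $\exp((\gamma_t+o(1))n)$, where $\gamma_t$ is given by an explicit entropy recursion. The base $e^{\gamma_t}$ is $2$ for pivoted QR, about $1.267$ for QLP and about $1.130$ for three sweeps. Moreover $\gamma_t\sim2/t^2$, so the exponent falls quadratically with the number of sweeps. The upper bound needs neither a singular value gap nor a rank-revealing first sweep. We also prove that a polynomial error factor requires $\Omega(\sqrt{n/\log n})$ sweeps. The lower bound for QLP holds with probability one for its randomized and single-pass versions.
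\end{abstract}

\section{Introduction}
Let $A\in\R^{m\times n}$ have rank $q$ and singular values $\sigma_1\ge\dots\ge\sigma_q>0$. To choose the rank of a low-rank approximation of $A$, one needs estimates of the $\sigma_k$, preferably without computing a singular value decomposition. QR with column pivoting (QRCP) \cite{BG} supplies such estimates on the diagonal of its triangular factor. The step can be repeated on the transposed factor:
\begin{equation}\label{sweep}
R_0=A^T,\qquad R_{s-1}^TP_s=Q_sR_s\quad\text{(QRCP)},\qquad s=1,2,\dots
\end{equation}
We call each step a \emph{sweep} and write $d_k(R_s)$ for the $k$th diagonal entry of $R_s$. Two sweeps give Stewart's pivoted QLP decomposition \cite{St}, with $L=R_2^T$. Stewart observed that the \emph{$L$-values} $d_k(R_2)$ follow the singular values far more closely than the entries $d_k(R_1)$ do.

The worst case of one sweep is classical. The ratio $d_k(R_1)/\sigma_k$ is at most $2^{k}$ \cite{FKF,GE}, and Kahan's matrices \cite{Ka} show that the base $2$ cannot be lowered. Recent work on one sweep includes a characterization of rank-revealing pivots \cite{DGTY}, bounds under singular value decay \cite{Gi}, and hard examples with orthonormal rows \cite{CLHD}.

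For two or more sweeps, the closest earlier work is that of Huckaby and Chan \cite{HC}; see also \cite{MS,CI} for unpivoted sweeps. They prove fast convergence across a singular value gap, assuming that the first sweep has already revealed it. Hypotheses of the same kind enter the $L$-value bounds for the randomized QLP decomposition of Wu and Xiang \cite{WX} and for the single-pass algorithms of Ren and Bai \cite{RB}. Feng, Xiao and Gu \cite{FXG} enforce such a condition by extra column interchanges. These results do not say how much the later sweeps repair when the first sweep fails. We know of no published unconditional bound for \eqref{sweep} with a base below $2$.

In this paper, we find the exact base for every number of sweeps. Define
\[
\mu_t(n)=\sup\ \max_{1\le k\le n}\max\Big\{\frac{d_k(R_t)}{\sigma_k},\frac{\sigma_k}{d_k(R_t)}\Big\},
\]
where the supremum is over nonsingular $A\in\R^{n\times n}$ and all ways of breaking ties between pivots. For $0\le c\le1$ let
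\[
h(c)=\tfrac12(1+c)\log(1+c)+\tfrac12(1-c)\log(1-c).
\]
This function increases from $0$ to $\log2$. Hence the recursion
\begin{equation}\label{rec}
c_1=1,\qquad h(c_t)=(1-c_t)\,h(c_{t-1}),\qquad \gamma_t=h(c_t)
\end{equation}
determines a unique $c_t\in(0,1)$ for every $t\ge2$.

\begin{thm}\label{main}
For every fixed $t\ge1$,
\begin{equation}\label{limit}
\lim_{n\to\infty}\frac{\log\mu_t(n)}{n}=\gamma_t .
\end{equation}
The constants satisfy $\gamma_t\le2/t^2$ and $t^2\gamma_t\to2$. Moreover, there is an absolute constant $C$ such that, for all $n\ge2$ and $t\ge1$,
\begin{equation}\label{uniform}
\frac{n}{28t^2}-\frac2t\ \le\ \log\mu_t(n)\ \le\ \gamma_tn+C\sqrt n\log n .
\end{equation}
The lower bounds hold for every rule of breaking ties.
\end{thm}

The first values, rounded, are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
\hline
$t$&1 (QRCP)&2 (QLP)&3&4&5\\\hline
$c_t$&1&0.659&0.484&0.383&0.318\\
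$e^{\gamma_t}$&2&1.267&1.130&1.078&1.053\\\hline
\end{tabular}
\end{center}
The usual power iteration argument takes a $t$th root of the initial error and suggests an exponent of order $n/t$. Pivoting in every sweep gives $n/t^2$. Roughly speaking, a small singular value must be hidden again in each sweep, and each sweep needs a new set of rows to hide it.

Section 2 collects preliminary results. Section 3 proves the upper bound, for rectangular matrices and for each $k$ separately. Section 4 constructs the matrices for the two lower bounds. Section 5 applies the results to the randomized algorithms, and Section 6 states what remains open.

\section{Preliminaries}
Arithmetic is exact, logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm. For an interval $[i,j]$ of indices, $R[i,j]$ is the principal submatrix of $R$ and $w[i,j]$ is the subvector of $w$. We write $\mathbf 1$ for a vector of ones and $x_+=\max\{x,0\}$.

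\subsection{The pivoted QLP iteration}
\begin{algorithm}[H]
\caption{Pivoted QLP iteration ($t=2$ is the QLP decomposition \cite{St})}
\textbf{Input:} $A\in\R^{m\times n}$ of rank $q$, and the number $t$ of sweeps.\\
\textbf{Output:} $R_t$, which is $q\times n$ if $t=1$ and $q\times q$ otherwise.
\begin{algorithmic}[1]
\State $R_0=A^T$.
\For{$s=1,\dots,t$}
\State $[Q_s,R_s,P_s]=\mathrm{QRCP}(R_{s-1}^T)$, with positive diagonal and zero rows removed.
\EndFor
\end{algorithmic}
\end{algorithm}

An upper trapezoidal matrix $R=(r_{ij})$ with diagonal entries $d_i\ge0$ is \emph{pivoted} if
\begin{equation}\label{piv}
\sum_{l\ge i}r_{lj}^2\le d_i^2\qquad\text{for all }j\ge i .
\end{equation}
This is the condition that QRCP enforces. It implies $d_1\ge d_2\ge\cdots$ and $|r_{ij}|\le d_i$. If $R$ has $n$ columns, then its rows from the $k$th onward have Frobenius norm at most $\sqrt n\,d_k$. Together with interlacing, this gives
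\begin{equation}\label{inter}
\smin(R[1,k])\le\sigma_k(R)\le\sqrt n\,d_k .
\end{equation}

A \emph{pivoted factorization} of a positive semidefinite matrix $G$ is an identity $P^TGP=R^TR$, where $P$ is a permutation and $R$ is square and pivoted. The $d_i$ are its \emph{pivots}. These factorizations are exactly the runs of the Cholesky algorithm that always eliminate a largest diagonal entry of the current Schur complement. If $G$ is definite, then $(P^TG^{-1}P)_{ii}\ge d_i^{-2}$. Hence
\begin{equation}\label{pivlow}
\text{every pivot is at least }\big(\max_i(G^{-1})_{ii}\big)^{-1/2}.
\end{equation}
Let $\cS(G)$ be the set of matrices $RR^T$ arising from pivoted factorizations of $G$. Thus $\cS$ describes one sweep on Gram matrices, with all ties allowed. Since \eqref{piv} is a closed condition, we have the following fact.
\begin{itemize}
\item[(C)] If $G_\nu\to G$, every sequence of pivoted factorizations of the $G_\nu$ has a subsequence, with constant $P$, that converges to a pivoted factorization of $G$.
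\end{itemize}

\subsection{The constants $\gamma_t$}
\begin{lem}\label{const}
We have $h(c)\le c^2$, $\gamma_t\le2/t^2$ and $t^2\gamma_t\to2$.
\end{lem}
\begin{proof}
The series $h(c)=\sum_{k\ge1}c^{2k}/(2k(2k-1))$ gives
\[
c^2/2\le h(c)\le c^2/2+(\log2-\tfrac12)c^4\le c^2 .
\]
Also $(1-\sqrt{1-c})^2\ge c^2/4+c^3/8\ge h(c)/2$. By \eqref{rec},
\[
\gamma_t^{-1/2}-\gamma_{t-1}^{-1/2}=\frac{1-\sqrt{1-c_t}}{\sqrt{h(c_t)}}\ge\frac1{\sqrt2}.
\]
Hence $\gamma_t\le2/t^2$. In particular $c_t\to0$, so these increments tend to $1/\sqrt2$.
\end{proof}

\section{Error analysis}
In this section $n\ge2$. Every pivoted matrix has $q$ rows, at most $n$ columns and a positive diagonal. For such a matrix put $x_k=\log d_k$. We use the row-scaled factor $U=\diag(d_k)^{-1}R$, which is familiar from the preconditioning of Jacobi methods \cite{DV}, and set
\[
\omega[i,j]=\log\|U[i,j]^{-1}\|\ge0 .
\]

\subsection{Inverses of pivoted matrices}
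The first lemma shows that the inverse can grow only as far as the decay of the diagonal permits. The case $c=1$ is the classical bound with base $2$.

\begin{lem}\label{inv}
For $0<c\le1$ and $i\le j\le q$,
\begin{equation}\label{om1}
\omega[i,j]\le\log n+\frac{(j-i)h(c)+(1-c)(x_i-x_j)}{c}.
\end{equation}
\end{lem}
\begin{proof}
Put $p=1/c$ and $\kappa=e^{h(c)/c}$. The function $(1+\xi)(1-\xi^2)^{(p-1)/2}$ has its maximum over $[0,1]$ at $\xi=c$, where it equals $\kappa$.

Scale $R$ so that $d_i=1$, and let $(y_i,\dots,y_q)$ be the first row of $R[i,q]^{-1}$. We show by induction that $|y_j|\le\kappa^{j-i}d_j^{-p}$. The case $j=i$ is clear. For $j>i$ and $i\le l\le j$ put $\rho_l^2=\sum_{k=l}^jr_{kj}^2$, so that $\rho_l\le d_l$ and $\rho_j=d_j$. For $l<j$ and $\xi=|r_{lj}|/\rho_l$ we have $\rho_{l+1}=\rho_l\sqrt{1-\xi^2}$. Therefore
\[
\rho_l^{-p}|r_{lj}|=\xi\rho_l^{1-p}\le\kappa\rho_{l+1}^{1-p}-\rho_l^{1-p}.
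\]
Summing this telescoping bound gives
\[
|y_j|d_j\le\sum_{l=i}^{j-1}|y_l||r_{lj}|\le\sum_{l=i}^{j-1}\kappa^{l-i}\rho_l^{-p}|r_{lj}|\le\kappa^{j-i}d_j^{1-p},
\]
which completes the induction. Thus the $(i,j)$ entry of $U[1,q]^{-1}$ has modulus at most $\kappa^{j-i}(d_i/d_j)^{p-1}$. This bound increases with the interval $[i,j]$, and \eqref{om1} follows.
\end{proof}

For $i<j$, use $h(c)\le c^2$ and take $c=\min\{1,\sqrt{(x_i-x_j)/(j-i)}\}$, or let $c\to0$ if $x_i=x_j$. We obtain
\begin{equation}\label{om2}
\omega[i,j]\le\log n+2\sqrt{(j-i)(x_i-x_j)},
\end{equation}
which is also true for $i=j$. Since the entries of $U$ have modulus at most $1$, the formula for the inverse of a block triangular matrix gives
\begin{equation}\label{om3}
\omega[i,j]\le\omega[i,k-1]+\omega[k,j]+\log n\qquad(i<k\le j).
\end{equation}

Call an interval $[k,j]$ \emph{flat} if $\sum_{l=k}^j(x_l-x_j)\le q\log n$.

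\begin{lem}\label{flat}
There is an absolute constant $C_0$ such that every flat interval satisfies $\omega[k,j]\le\cE:=C_0\sqrt q\log n$.
\end{lem}
\begin{proof}
Starting at $k$, split the interval into pieces of lengths $1,2,4,\dots$, the last of which may be shorter. There are $N\le1+\log_2q$ pieces. Let $\Delta_\nu$ be the decrease of $x$ within piece $\nu$, for $0\le\nu<N$. This decrease is part of $x_l-x_j$ for each of the first $2^\nu$ indices $l$. Hence $\sum_\nu2^\nu\Delta_\nu\le q\log n$. By \eqref{om2}, \eqref{om3} and the Cauchy--Schwarz inequality,
\[
\omega[k,j]\le2N\log n+2\sqrt{Nq\log n}\le C_0\sqrt q\log n.\qedhere
\]
\end{proof}

\subsection{Singular value approximation error analysis}
We next compare two consecutive factors $R^-=R_{s-1}$ and $R=R_s$, where $s\ge2$. Their logarithmic diagonals are $x^-$ and $x$. Let $\pi(l)$ be the row of $R^-$ that is selected at step $l$ of sweep $s$.

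\begin{lem}\label{one}
Let $i\le q$ and $j^-=\max\{\pi(1),\dots,\pi(i)\}$. Then $j^-\ge i$, $x_i\le x^-_{j^-}+\frac12\log n$, and $[i,j^-]$ is flat for $R^-$. Moreover, every $w\in\R^q$ satisfies
\begin{equation}\label{back}
\smin(R^-[1,j^-])\,\|w[1,i]\|\le\|Rw\| .
\end{equation}
\end{lem}
\begin{proof}
Clearly $j^-\ge i$. Row $j^-$ of $R^-$ has norm at most $\sqrt n\,d_{j^-}(R^-)$ and is selected within the first $i$ steps. This proves the bound on $x_i$.

Since $i$ is arbitrary, $x_l\le x_l^-+\frac12\log n$ for all $l$. Also $\sum x_l\ge\sum x_l^-$, because $(\det R)^2=\det(R^-(R^-)^T)\ge(\det R^-[1,q])^2$. Hence
\[
\sum_l(x_l^--x_l)_+\le\sum_l(x_l-x_l^-)_+\le\tfrac q2\log n .
\]
For $l\ge i$ we have $x_l-x^-_{j^-}\le\frac12\log n$. Summing $x_l^--x^-_{j^-}=(x_l^--x_l)+(x_l-x^-_{j^-})$ over $[i,j^-]$ proves flatness.

Finally, $z=P_sw$ satisfies $\|(R^-)^Tz\|=\|Rw\|$ and $\|z[1,j^-]\|\ge\|w[1,i]\|$. The first $j^-$ entries of $(R^-)^Tz$ form the vector $R^-[1,j^-]^Tz[1,j^-]$. This gives \eqref{back}.
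\end{proof}

\begin{thm}\label{upper}
There is an absolute constant $C$ such that, for every $A\in\R^{m\times n}$ of rank $q$, every $t\ge1$ and every $k\le q$,
\[
\frac{\sigma_k}{\sqrt n}\le d_k(R_t)\le e^{\gamma_tk+C\sqrt q\log n}\,\smin(R_t[1,k])\le e^{\gamma_tk+C\sqrt q\log n}\,\sigma_k .
\]
\end{thm}
\begin{proof}
The outer inequalities are \eqref{inter}. Put $\lambda=3\log n$. We prove by induction on $s$ that, whenever $[k,j]$ is flat for $R=R_s$,
\begin{equation}\label{claim}
K:=x_j-\log\smin(R[1,j])\le\gamma_sk+\cE+s\lambda .
\end{equation}

Choose a unit vector $w$ supported on $[1,j]$ with $\|Rw\|=\smin(R[1,j])$. Let $i$ be the largest index with $\|w[i,j]\|^2\ge\frac12$. Then also $\|w[1,i]\|^2\ge\frac12$. Since $(Rw)[i,j]=R[i,j]\,w[i,j]$,
\[
K\le\omega[i,j]+\tfrac12\log2 .
\]
If $i\ge k$, then $[i,j]$ is flat, and Lemma \ref{flat} gives \eqref{claim}. If $i<k$, we use \eqref{om3}, Lemma \ref{flat}, and Lemma \ref{inv} with $c=c_s$, to get
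\begin{equation}\label{step}
c_sK\le c_s(\cE+\lambda)+(k-i)\gamma_s+(1-c_s)(x_i-x_j).
\end{equation}
For $s=1$ this proves \eqref{claim}, as $c_1=1$.

For $s\ge2$, take $j^-$ from Lemma \ref{one} and put $K^-=x^-_{j^-}-\log\smin(R^-[1,j^-])$. That lemma gives $K^-\ge K+(x_i-x_j)-\lambda$. Substituting this in \eqref{step} yields
\[
K\le c_s\cE+\lambda+(k-i)\gamma_s+(1-c_s)K^- .
\]
The interval $[i,j^-]$ is flat for $R^-$, so $K^-\le\gamma_{s-1}i+\cE+(s-1)\lambda$ by induction. Since $(1-c_s)\gamma_{s-1}=\gamma_s$, we obtain \eqref{claim}.

The interval $[k,k]$ is always flat. This proves the theorem for $t\le t_0:=\lceil\sqrt q\rceil$. For larger $t$, apply \eqref{claim} to the last $t_0$ sweeps and note that $\gamma_{t_0}k\le2$ by Lemma \ref{const}.
\end{proof}

\begin{rem}
Partition $R_t$ with a leading block $R_{11}$ of order $k<q$. Theorem \ref{upper} and \eqref{piv} bound both rank-revealing ratios, $\sigma_k/\smin(R_{11})$ and $\|R_{22}\|/\sigma_{k+1}$, by $\exp(\gamma_tk+O(\sqrt q\log n))$.
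\end{rem}

\section{Worst-case matrices}
We now construct square matrices with $\sigma_n=1$ for which $d_n(R_t)$ is large. A direct sum with a large multiple of the identity increases $n$ and changes neither quantity.

Subsection 4.1 couples one small singular value to a chain of blocks that evolve independently. The device resembles the insertion of an eigenvalue into a Jacobi operator by commutation \cite{GT}, although we use no result of that theory. Scalar blocks already give the lower bound in \eqref{uniform}. To reach $\gamma_t$, we need blocks that turn into Kahan matrices in a prescribed sweep. These are built in Subsection 4.3.

\subsection{A block model}
Let $A=\Lambda X_1$, with $\Lambda$ symmetric positive definite and $X_1$ orthogonal. Define orthogonal matrices $X_{s+1}$ by the QRCP factorizations
\begin{equation}\label{X}
\Lambda X_sP_s=X_{s+1}R_s .
\end{equation}
We have $R_s^T=(X_sP_s)^T\Lambda X_{s+1}$, and an orthogonal factor on the left does not affect the triangular factor. So the $R_s$ are those of Algorithm 1.

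Take an orthogonal decomposition $\R^n=H_1\oplus\dots\oplus H_N\oplus\R e_0$ with $\|e_0\|=1$. Let $\Lambda=\Lambda_1\oplus\dots\oplus\Lambda_N\oplus1$, where $\|\Lambda_1\|\ge\dots\ge\|\Lambda_N\|\ge1$. Given vectors $\alpha_g\in H_g$, put
\begin{gather*}
f_g^{(s)}=e_0+\sum_{k>g}\Lambda_k^{s-1}\alpha_k,\qquad
u_g^{(s)}=\frac{f_g^{(s)}}{\|f_g^{(s)}\|},\qquad
a_g^{(s)}=\frac{\Lambda_g^{s-1}\alpha_g}{\|f_g^{(s)}\|},\\
F_g^{(s)}=H_1\oplus\dots\oplus H_g\oplus\R f_g^{(s)},\qquad
W_g^{(s)}=I+a_g^{(s)}(a_g^{(s)})^T .
\end{gather*}
Then $F_0^{(s)}\subset\dots\subset F_N^{(s)}=\R^n$, $\Lambda F_g^{(s)}=F_g^{(s+1)}$, and
\begin{equation}\label{norm}
\|f_{g-1}^{(s)}\|^2=(1+\|a_g^{(s)}\|^2)\,\|f_g^{(s)}\|^2 .
\end{equation}
Once the $\alpha_k$ with $k>g$ are fixed, we can define $\alpha_g$ by prescribing $a_g^{(s)}$ for one value of $s$.

We say that $X_s$ is \emph{adapted from $g_0$} if, for each $g\ge g_0$, its first $\dim F_g^{(s)}$ columns span $F_g^{(s)}$. The columns spanning $F_{g_0}^{(s)}$ form the \emph{head} $Y$. For $g>g_0$, the columns spanning $F_g^{(s)}\ominus F_{g-1}^{(s)}$ form the \emph{group} $Y_g$.

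Let $\phi_g^{(s)}:F_g^{(s)}\to H_g$ be the linear map that vanishes on $H_1,\dots,H_{g-1}$, is the identity on $H_g$, and sends $u_g^{(s)}$ to $-a_g^{(s)}$. Its kernel is $F_{g-1}^{(s)}$, and
\[
\phi_g^{(s)}(\phi_g^{(s)})^T=W_g^{(s)},\qquad \phi_g^{(s+1)}\Lambda=\Lambda_g\phi_g^{(s)} .
\]
Put $Z_g^{(s)}=\phi_g^{(s)}Y_g$. Omitting indices, we have
\begin{equation}\label{Z}
ZZ^T=W,\qquad Y_g=\phi^TZ^{-T},\qquad Y_g^Tu=-Z^{-1}a .
\end{equation}
Conversely, the middle formula realizes any $Z$ with $ZZ^T=W$. A \emph{local run} of block $g$ is a sequence generated from $Z_g^{(1)}$ by
\begin{equation}\label{local}
M_g^{(s)}=(Z_g^{(s)})^T\Lambda_g(W_g^{(s+1)})^{-1}\Lambda_gZ_g^{(s)},\qquad Z_g^{(s+1)}=\Lambda_gZ_g^{(s)}PR^{-1},
\end{equation}
where $P^TM_g^{(s)}P=R^TR$ is any pivoted factorization. This recursion preserves $ZZ^T=W$.

\begin{lem}\label{model}
Let $X_s$ be adapted from $g_0<N$. Suppose that, for every way of breaking ties, the pivots of $Y^T\Lambda^2Y$ exceed $\|\Lambda_{g_0+1}\|$ and the pivots of $M_g^{(s)}$ exceed $\|\Lambda_{g+1}\|$ for $g_0<g<N$. Then sweep $s$ selects the head first and then the groups in order. Its pivots are those of $Y^T\Lambda^2Y$ and of the $M_g^{(s)}$. The matrix $X_{s+1}$ is adapted from $g_0$, and \eqref{local} holds for every $g>g_0$.
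\end{lem}
\begin{proof}
For $g\ge g_0$, a column $x$ of a group $Y_k$ with $k>g$ is orthogonal to $H_1,\dots,H_g$. Hence $\|\Lambda x\|\le\|\Lambda_{g+1}\|$. Taking $g=g_0$ shows that the head is selected first.

Suppose that exactly the columns before group $g$ have been selected. Their images span $F_{g-1}^{(s+1)}$. For $z\in F_g^{(s+1)}$, the squared distance from $z$ to this space is $(\phi z)^TW^{-1}(\phi z)$, where $\phi=\phi_g^{(s+1)}$ and $W=W_g^{(s+1)}$. So the residuals of $\Lambda Y_g$ have Gram matrix $M_g^{(s)}$, and the whole of group $g$ is selected next. Applying $\phi_g^{(s+1)}$ to these columns of \eqref{X} gives \eqref{local}.
\end{proof}

\subsection{A lower bound for all $n$ and $t$}
\begin{lem}\label{spread}
Let $o$ be a unit vector and $0<\kappa\le1$. Suppose that $(I-(1-\kappa)oo^T)OP=O'R$, where $O$ and $O'$ are orthogonal, $P$ is a permutation, and $R$ is upper triangular with positive diagonal. Put $p=O^To$ and $p'=(O')^To$. Then
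\[
\|p'\|_\infty\le\|p\|_\infty/\kappa,\qquad r_{kk}\ge(1+\|p\|_\infty^2/\kappa^2)^{-1/2}\quad\text{for all }k.
\]
\end{lem}
\begin{proof}
We may assume $P=I$. Then $R^TR=I-(1-\kappa^2)pp^T$ has inverse $I+(\kappa^{-2}-1)pp^T$. The $k$th diagonal entry of this inverse is at least $r_{kk}^{-2}$, which gives the second bound. Next, $p'=\kappa R^{-T}p$. Inverting the leading blocks of $R^TR$ gives
\[
\|p'[1,k]\|^2=\psi(\|p[1,k]\|^2),\qquad\psi(x)=\frac{\kappa^2x}{1-(1-\kappa^2)x}.
\]
Since $0\le\psi'\le\kappa^{-2}$ on $[0,1]$, we get $(p'_k)^2\le p_k^2/\kappa^2$.
\end{proof}

\begin{thm}\label{lowerU}
Let $N\ge2$ and $n=28tN$. There is a matrix $A\in\R^{n\times n}$ with $\sigma_n=1$ and $d_n(R_t)>e^{(N-1)/t}$, however ties are broken.
\end{thm}
\begin{proof}
Put $b=28t$. Take $\dim H_1=b-1$ and $\dim H_g=b$ for $g\ge2$. Let $\Lambda_g=\lambda_gI$ with $\lambda_g=e^{(2N-g)/t}$. For $g\ge2$ prescribe $1+\|a_g^{(t+1)}\|^2=e^4$. By \eqref{norm},
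\[
\|f_g^{(t+1)}\|=e^{2(N-g)}\quad(g\ge1),\qquad\|\alpha_g\|\le\lambda_g^{-t}\|f_{g-1}^{(t+1)}\|=e^{2-g}\quad(g\ge2).
\]
In particular $\|f_1^{(1)}\|^2<3$. We take $X_1$ adapted from $1$ and show that the head and all local runs have the form in Lemma \ref{spread}.

For $g\ge2$, put $o=\alpha_g/\|\alpha_g\|$ and write $Z_g^{(s)}=(W_g^{(s)})^{1/2}O_s$ with $O_s$ orthogonal. Then \eqref{local} becomes
\begin{equation}\label{scalar}
\lambda_g(I-(1-\kappa_s)oo^T)O_sP=O_{s+1}R,
\end{equation}
where $\kappa_s^2=(1+\|a_g^{(s)}\|^2)/(1+\|a_g^{(s+1)}\|^2)$. Here $\kappa_s\le1$, because $\|f_g^{(s+1)}\|\le\lambda_g\|f_g^{(s)}\|$. The product $\prod_{s=1}^t\kappa_s^{-2}$ telescopes and is at most $e^4$.

For the head, identify $F_1^{(s)}$ with $\R^b$ by fixing $H_1$ and sending $u_1^{(s)}$ to a fixed unit vector $o\perp H_1$. Its QR step then has the form \eqref{scalar} with $g=1$ and $\kappa_s=\|f_1^{(s+1)}\|/(\lambda_1\|f_1^{(s)}\|)\le1$. In this case
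\[
\prod_{s=1}^t\kappa_s^{-2}=\frac{\lambda_1^{2t}\|f_1^{(1)}\|^2}{\|f_1^{(t+1)}\|^2}<3e^2<e^4 .
\]

In every case choose $O_1$ with $O_1^To=\mathbf 1/\sqrt b$. By Lemma \ref{spread}, all pivots of \eqref{scalar} for $s\le t$ are at least $\lambda_g(1+e^4/b)^{-1/2}$. This exceeds $\lambda_ge^{-1/t}=\lambda_{g+1}$, since $e^4<56$. So Lemma \ref{model} applies in each of the $t$ sweeps, and all pivots exceed $\lambda_Ne^{-1/t}=e^{(N-1)/t}$.
\end{proof}

Take $N=\lfloor n/(28t)\rfloor$ to obtain the lower bound in \eqref{uniform}, which is trivial when $N<2$. The upper bound in \eqref{uniform} is Theorem \ref{upper}.

\subsection{Delayed Kahan matrices}
The next definition describes a Gram matrix whose determinant can be reduced greatly by a rank-one term without producing a small pivot.

\begin{defi}
Let $0<\theta<1<\varrho$. A positive semidefinite matrix $G$ with $\|G\|<1$ is a \emph{$(\theta,\varrho)$-trap} if there is a vector $y$ such that
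\begin{enumerate}
\item[(i)] $0<1-y^TGy<\varrho^{-2}$;
\item[(ii)] in every pivoted factorization of $G-Gyy^TG$, each index in $\supp y$ receives a pivot greater than $\theta$.
\end{enumerate}
A positive semidefinite matrix $G$ is a \emph{$(\theta,\varrho)$-cell for sweep $s$} if every member of $\cS^{s-1}(G)$ is a $(\theta,\varrho)$-trap. A cell is \emph{regular} if $\lambda_{\min}(G)>\theta^2$ and no ties occur in its first $s-1$ sweeps.
\end{defi}

By (i), $G-Gyy^TG$ is positive semidefinite. A cell remains a cell when $\theta$ or $\varrho$ is decreased, when its indices are permuted, or when a zero block is appended. By (C), with $y$ kept fixed, the $(\theta,\varrho)$-traps form an open subset of the semidefinite cone. By (C) again, so do the cells.

\begin{lem}\label{concat}
If $G$ is a $(\theta,\varrho)$-cell and $G'$ is a $(\theta',\varrho')$-cell for sweep $s$, then $\hat G=G\oplus\theta^2G'$ is a $(\theta\theta',\varrho\varrho')$-cell for sweep $s$.
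\end{lem}
\begin{proof}
Up to a permutation, a sweep acts on the summands of a direct sum separately. So it suffices to treat traps. Let $y$ and $y'$ be their vectors. Put $\tau=(1-y^TGy)^{1/2}$ and $\hat y=(y,\tau y'/\theta)$. Then $1-\hat y^T\hat G\hat y=\tau^2(1-(y')^TG'y')$, which gives (i).

The first diagonal block of $M=\hat G-\hat G\hat y\hat y^T\hat G$ is $G-Gyy^TG$. The diagonal entries of the second block are less than $\theta^2$. Pivots are nonincreasing. Hence, as long as an index of $\supp y$ remains, the next pivot exceeds $\theta$ and comes from the first block.

Let $J\supset\supp y$ be the set eliminated when the last such index has been chosen. The matrix $M$ is the Schur complement of the last entry in
\[
\begin{bmatrix}G&0&Gy\\0&\theta^2G'&\tau\theta G'y'\\ y^TG&\tau\theta(y')^TG'&1\end{bmatrix}.
\]
Eliminating $J$ first turns the remaining entries of $Gy$ into $0$ and the last entry into $\tau^2$. Writing $/J$ for the Schur complement, we get
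\begin{equation}\label{schur}
M/J=(G/J)\oplus\theta^2\big(G'-G'y'(y')^TG'\big).
\end{equation}
So the indices of $\supp y'$ receive pivots greater than $\theta\theta'$.
\end{proof}

In particular, $G^{[r]}=G\oplus\theta^2G\oplus\dots\oplus\theta^{2(r-1)}G$ is a $(\theta^r,\varrho^r)$-cell. The next lemma will let us delay this cell by one sweep, at a cost in dimension that does not depend on $r$.

\begin{lem}\label{dilate}
Let $E\in\R^{b\times b}$ with $\|E\|\le\frac12$, and let $\xi>0$. There is an integer $w$ with the following property. For every multiple $r$ of $w$ there is a matrix $V$ of $r\times(r+w)$ blocks of order $b$ such that $VV^T=I$, the blocks below the diagonal vanish, the diagonal blocks equal $E$, and the other blocks have norm at most $\xi$.
\end{lem}
\begin{proof}
Let $H$ be the $\nu$th Kronecker power of the plane rotation through one radian, and let $w=2^\nu$. The entries of $H^k$ have modulus at most $\max\{|\cos k|,|\sin k|\}^\nu$. Choose $\nu$ so large that they are at most $2^{k-1}\xi$ for all $k\ge1$. Only finitely many $k$ impose a condition.

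Put $D=(I-EE^T)^{1/2}$ and $D'=(I-E^TE)^{1/2}$. Let $I_1,\dots,I_{r/w+1}$ be the consecutive sets of $wb$ rows of the identity of order $(r+w)b$. Set $S_{r/w+1}=I_{r/w+1}$ and, for $j=r/w,\dots,1$,
\[
\begin{bmatrix}V_j\\S_j\end{bmatrix}=
\begin{bmatrix}I\otimes E&H\otimes D\\ I\otimes D'&-H\otimes E^T\end{bmatrix}
\begin{bmatrix}I_j\\S_{j+1}\end{bmatrix}.
\]
The square matrix is orthogonal, since $ED'=DE$. It is the Halmos dilation \cite{Ha} of $I\otimes E$ multiplied by an orthogonal matrix. By induction, the rows of $S_j,V_j,\dots,V_{r/w}$ are orthonormal and involve only $I_j,I_{j+1},\dots$. In $V_j$, the coefficient of $I_j$ is $I\otimes E$. For $k\ge1$, the coefficient of $I_{j+k}$ has the form $H^k\otimes M$ with $\|M\|\le2^{1-k}$. Stacking $V_1,\dots,V_{r/w}$ gives $V$.
\end{proof}

\begin{lem}\label{cells}
Let $0<c<1$, and put $\varepsilon=-\frac12\log(1-c^2)$ and $\zeta=\log(1+c)$. For every $s\ge1$ and $\eta>0$ there is a regular $(\theta,\varrho)$-cell for sweep $s$, of some order $b$, with
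\begin{equation}\label{ratios}
\log(1/\theta)\le(\varepsilon+\eta)b,\qquad\log\varrho\ge(\varepsilon+\zeta-\eta)b .
\end{equation}
\end{lem}
\begin{proof}
We first find cells without requiring regularity, by induction on $s$.

\emph{The case $s=1$.} Let $0<c'<c$. Let $T$ be the Kahan matrix of order $b$ with $t_{ii}=e^{-\varepsilon i}$ and $t_{ij}=-c'e^{-\varepsilon i}$ for $j>i$. For $j>i$,
\[
\sum_{l=i}^jt_{lj}^2=(c'/c)^2(t_{ii}^2-t_{jj}^2)+t_{jj}^2<t_{ii}^2 .
\]
So $T$ gives the only pivoted factorization of $T^TT$. Put $v=c'\mathbf 1$, $G=(T^TT+vv^T)/b$ and $y=G^{-1}v/\sqrt b$. Then $\operatorname{tr}G<1$ and
\[
G-Gyy^TG=T^TT/b,\qquad1-y^TGy=(1+\|T^{-T}v\|^2)^{-1}.
\]
By forward substitution, the last entry of $T^{-T}v$ is $\varrho:=c'(1+c')^{b-1}e^{\varepsilon b}$. For large $b$, the matrix $G$ is therefore a $(\theta,\varrho)$-trap with $\theta=e^{-\varepsilon b}/(2\sqrt b)$. It satisfies \eqref{ratios} when $c'$ is close to $c$ and $b$ is large.

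\emph{From $s$ to $s+1$.} Let $G$ be a cell for sweep $s$ that satisfies \eqref{ratios} with $\eta/2$. By openness we may assume that $G$ is definite. Put $D_0=\diag(1,\theta^{1/b},\dots,\theta^{(b-1)/b})$. Choose $\tau>0$ so that $E=\tau G^{-1/2}D_0$ has norm at most $\frac12$. Choose $\xi>0$ with
\begin{equation}\label{xi}
\theta^{2/b}+\frac{\xi^2}{\tau^2\theta^2(1-\theta^{2/b})}<1 .
\end{equation}
Take $w$ and $V$ from Lemma \ref{dilate}, and define the matrix of order $(r+w)b$
\[
R=\begin{bmatrix}(G^{[r]})^{1/2}V\\0\end{bmatrix}.
\]
It is upper triangular, with $d_i=\tau\theta^{(i-1)/b}$ and $|r_{ij}|\le\xi d_i/(\tau\theta)$ for $i\le rb$ and $j>i$. By \eqref{xi}, inequality \eqref{piv} is strict for these $i$ and $j$. Hence the pivoted factorization of $R^TR$ is unique up to the order of the last $wb$ columns, and
\[
\cS(R^TR)=\{RR^T\}=\{G^{[r]}\oplus0\}.
\]
Thus $R^TR$ is a $(\theta^r,\varrho^r)$-cell for sweep $s+1$. As $w$ does not depend on $r$, it satisfies \eqref{ratios} for large $r$.

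\emph{Regularity.} Again take a definite cell $G$ that satisfies \eqref{ratios} with $\eta/2$. Then $G^{[r]}$ is a $(\theta',\varrho^r)$-cell with $\theta'=\theta^r\lambda_{\min}(G)^{1/2}$, and $\lambda_{\min}(G^{[r]})>(\theta')^2$. For large $r$ it satisfies \eqref{ratios}. These properties persist under small perturbations.

It remains to remove ties. For a prescribed sequence of permutations, the iterates are real analytic functions on the cone of definite matrices. A tie is an equality between two such functions, and they differ at a diagonal matrix with distinct entries. So ties occur only on a null set, and a small perturbation avoids them.
\end{proof}

\subsection{The sharp lower bound}
From now on every local run starts at $Z_g^{(1)}=(W_g^{(1)})^{1/2}$. In the next two lemmas we omit the index $g$ from $a$, $Z$ and $M$.

\begin{lem}\label{robust}
Let $G$ be a regular $(\theta,\varrho)$-cell for sweep $s$. There are $\delta>0$ and a vector $a^*$ with $1+\|a^*\|^2>\varrho^2$ such that the following holds for all $v>0$. If $\Lambda_g=vG^{1/2}$, $a^{(s+1)}=a^*$ and $\|a^{(r)}\|\le\delta$ for $r\le s$, then all pivots of every local run in sweeps $1,\dots,s$ exceed $\theta v$.
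\end{lem}
\begin{proof}
By homogeneity take $v=1$. Suppose first that $a^{(r)}=0$ for $r\le s$. Then $Z^{(1)},\dots,Z^{(s)}$ are orthogonal. As in \eqref{X}, the matrix $G_r=(Z^{(r)})^TGZ^{(r)}$ belongs to $\cS^{r-1}(G)$. The $Z^{(r)}$ are uniquely determined, since there are no ties. For $r<s$ we have $M^{(r)}=G_r$, whose pivots exceed $\theta$ by \eqref{pivlow}.

Let $y$ be the vector of the trap $G_s$, and put $a^*=G^{1/2}Z^{(s)}y/(1-y^TG_sy)^{1/2}$. Then
\[
1+\|a^*\|^2=(1-y^TG_sy)^{-1}>\varrho^2,\qquad M^{(s)}=G_s-G_syy^TG_s .
\]
The pivots of $M^{(s)}$ exceed $\theta$ until $\supp y$ is exhausted. As in \eqref{schur}, the remaining pivots are those of a Schur complement of $G_s$, so they are at least $\lambda_{\min}(G)^{1/2}>\theta$.

If no $\delta$ worked for this $a^*$, we could let $\delta\to0$ and apply (C) to the $s$ steps in turn. This would give a run of the kind just considered with a pivot at most $\theta$, a contradiction.
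\end{proof}

The second lemma concerns scalar blocks, which we call \emph{buffers}. They separate the blocks used in different sweeps.

\begin{lem}\label{buffer}
Let $s\ge1$, $\beta\ge1$, and let $b>(\beta^2+\beta^3)^2$ be an integer. There is $\delta'>0$ such that the following holds for all $\lambda>0$. Suppose that $\Lambda_g=\lambda I_b$, $a^{(s)}=\beta\mathbf 1/\sqrt b$ and $\|a^{(r)}\|\le\delta'$ for $r<s$. Then every local run has pivots greater than $\lambda/2$ in sweeps $1,\dots,s-1$, and $\|(Z^{(s)})^{-1}a^{(s)}\|_\infty<1/\beta$.
\end{lem}
\begin{proof}
Take $\lambda=1$ and write $a=a^{(s)}$. If $s=1$, then $(Z^{(1)})^{-1}a=a/\sqrt{1+\beta^2}$ and the claim is clear.

For $s\ge2$, by (C) it suffices to treat $a^{(r)}=0$ for $r<s$. Then the first $s-2$ steps have $R=I$, and $Z^{(s-1)}$ is a permutation. Step $s-1$ has $R^TR=(I+aa^T)^{-1}$. By \eqref{pivlow}, its pivots are at least $(1+\beta^2/b)^{-1/2}>\frac12$. Since $\|R\|\le1$, the off-diagonal part of each row of $R$ has norm at most $\beta/\sqrt b$. Hence the entries of $(Z^{(s)})^{-1}a=Ra$ have modulus at most $(\beta+\beta^2)/\sqrt b<1/\beta$.
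\end{proof}

\begin{thm}\label{lower}
Let $t\ge1$ and $0<\gamma<\gamma_t$. For all large $n$ there is a matrix $A\in\R^{n\times n}$ with $\sigma_n=1$ and $d_n(R_t)\ge e^{\gamma n}$, however ties are broken.
\end{thm}
\begin{proof}
For $s=1,\dots,t$ choose a regular cell for sweep $s$ by Lemma \ref{cells}. Use $c=c_s$ for $s\ge2$, a value $c<1$ close to $1$ for $s=1$, and a small common $\eta$. Let $b_s,\theta_s,\varepsilon_s,\zeta_s$ be the associated quantities. Take $a_s^*$ and $\delta_s$ from Lemma \ref{robust}, and put $\varrho_s=(1+\|a_s^*\|^2)^{1/2}$. Then
\begin{equation}\label{par}
\log(1/\theta_s)\le(\varepsilon_s+\eta)b_s,\qquad\log(\varrho_s\theta_s)\ge(\zeta_s-2\eta)b_s>0 .
\end{equation}
These data stay fixed while a parameter $K$ tends to infinity. The notation $O(1)$ refers to this limit.

\emph{Construction.} The blocks are arranged in stages $1,\dots,t$. Stage $s$ consists of one buffer followed by $m_s$ copies of the cell for sweep $s$. We assign levels $v_0>\dots>v_N=e^K$ by the rules
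\[
\Lambda_g=v_{g-1}G^{1/2},\quad v_g=\theta_sv_{g-1}\quad\text{for a copy of the cell $G$ in stage $s$},
\]
\[
\Lambda_g=v_{g-1}I,\quad v_g=v_{g-1}/2\quad\text{for a buffer}.
\]
The spectrum of $\Lambda_g$ then lies in $(v_g,v_{g-1}]$.

We build the stages from $s=t$ down to $s=1$. Suppose that the stages after $s$ are built. Let $e^{K_s}$ and $f_*^{(r)}$ denote $v_g$ and $f_g^{(r)}$ for the last block $g$ of stage $s$. They depend only on the later stages. We maintain the property
\begin{equation}\label{bdd}
\Phi:=\|f_*^{(s+1)}\|=O(1).
\end{equation}
For $s=t$ we have $K_t=K$ and $\Phi=1$.

Let $m_s$ be the largest integer with
\begin{equation}\label{ms}
\varrho_s^{m_s}\theta_s^{m_s-1}\Phi e^{-K_s}\le\delta_s .
\end{equation}
It is positive for large $K$. Prescribe $a_g^{(s+1)}=a_s^*$ for each of the $m_s$ copies. If $g$ is the $j$th copy counted from the end, then $v_g=e^{K_s}\theta_s^{1-j}$, and $\|\Lambda_g^s\alpha_g\|\le\varrho_s^j\Phi$ by \eqref{norm}. So for $r\le s$,
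\begin{equation}\label{small}
\|a_g^{(r)}\|\le\|\Lambda_g^{s-1}\alpha_g\|\le\varrho_s^j\theta_s^{j-1}\Phi e^{-K_s}\le\delta_s(\varrho_s\theta_s)^{j-m_s}\le\delta_s .
\end{equation}
Thus Lemma \ref{robust} applies to every copy.

Now let $g$ be the buffer of stage $s$. Its eigenvalue is $\lambda=2e^{K_s}\theta_s^{-m_s}$. The geometric bound in \eqref{small}, together with \eqref{bdd}, gives $\|f_g^{(s)}\|=O(1)$. The maximality of $m_s$ gives $\|f_g^{(s+1)}\|=\varrho_s^{m_s}\Phi>\delta_s\lambda/(2\varrho_s)$. Hence there is $\beta\ge1$, independent of $K$, with
\begin{equation}\label{mu}
\|\Lambda u_g^{(s)}\|=\|f_g^{(s+1)}\|/\|f_g^{(s)}\|\ge\lambda/\beta .
\end{equation}
Choose the order of the buffer and the vector $a_g^{(s)}$ as in Lemma \ref{buffer}. By \eqref{norm}, $\|f_{g-1}^{(s)}\|=O(1)$, which is \eqref{bdd} for $s-1$. For $r<s$ we have $\|a_g^{(r)}\|\le\|f_{g-1}^{(s)}\|/\lambda\to0$. So Lemma \ref{buffer} applies for large $K$.

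Finally, take $X_1$ adapted from $0$, with $Z_g^{(1)}=(W_g^{(1)})^{1/2}$ for all $g$, and put $A=\Lambda X_1$. Its smallest singular value is $1$.

\emph{The sweeps.} Let $g$ be the buffer of stage $s$. We claim that $X_s$ is adapted from $g-1$ and that blocks $g,\dots,N$ have so far followed local runs. This is true for $s=1$.

Assume the claim for $s$, and regard the columns spanning $F_g^{(s)}$ as the head $Y$. Put $u=u_g^{(s)}$. The projection of $u$ onto $F_{g-1}^{(s)}$ has norm $(1+\beta^2)^{-1/2}$. The coordinates of $u$ in group $g$ have modulus less than $1/\beta$, by \eqref{Z} and Lemma \ref{buffer}. So $|x^Tu|\le1/\beta$ for every column $x$ of $Y$.

The compression of $\Lambda^2$ to $F_g^{(s)}$ is $\Lambda_1^2\oplus\dots\oplus\Lambda_g^2\oplus\|\Lambda u\|^2$. By \eqref{mu}, the diagonal entries of $(Y^T\Lambda^2Y)^{-1}$ are therefore at most
\[
\lambda^{-2}+\beta^{-2}\|\Lambda u\|^{-2}\le2\lambda^{-2}.
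\]
By \eqref{pivlow}, all pivots of the head exceed $\lambda/2=v_g$. For each block $k>g$, Lemma \ref{robust} or Lemma \ref{buffer} shows that its pivots in sweep $s$ exceed $v_k$. Since $\|\Lambda_{k+1}\|\le v_k$, Lemma \ref{model} applies with $g_0=g$. It proves the claim for $s+1$ when $s<t$, and it shows that all pivots of sweep $s$ exceed $v_N$. In particular $d_n(R_t)>e^K$.

\emph{The order of $A$.} The buffers have bounded order, so $n=\sum_sm_sb_s+O(1)$. By \eqref{par} and \eqref{ms},
\[
m_sb_s\le\frac{K_s}{\zeta_s-2\eta}+O(1),\qquad K_{s-1}\le K_s+(\varepsilon_s+\eta)m_sb_s+\log2 .
\]
Hence $n\le\nu K+O(1)$ for a constant $\nu$. As $\eta\to0$, and $c\to1$ in stage $1$, this constant tends to the number $\nu_t$ defined by
\[
\nu_1=\frac1{\log2},\qquad\nu_s=\frac{1+(\zeta_s+\varepsilon_s)\nu_{s-1}}{\zeta_s}.
\]
The definition of $h$ gives $\gamma_s=\zeta_s-(1-c_s)(\zeta_s+\varepsilon_s)$ for $s\ge2$. By \eqref{rec}, $1/\gamma_{s-1}=(1-c_s)/\gamma_s$. It follows by induction that $\nu_s=1/\gamma_s$. We can therefore arrange $\nu<1/\gamma$. Given a large target order $n$, take $K=\gamma n$ and enlarge the resulting matrix to order $n$ by a direct sum.
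\end{proof}

Theorems \ref{upper} and \ref{lower} prove \eqref{limit}. With Lemma \ref{const} and Theorem \ref{lowerU}, this completes the proof of Theorem \ref{main}.

\section{Randomized and single-pass QLP decompositions}
Let $k$ be the target rank, $p\ge1$ the oversampling parameter and $l=k+p$. Let $\Omega_1\in\R^{n\times l}$ and $\Omega_2\in\R^{l_2\times m}$, with $l_2\ge l$, be independent Gaussian matrices. Let $V$ be the orthonormal factor of $Y=A\Omega_1$. The algorithm RQLP \cite{WX} and the single-pass algorithms SPRQLP and SORQLP \cite{RB} compute the pivoted QLP decomposition $B=\hat QLP^T$ of
\[
B=V^TA,\qquad B=(\Omega_2V)^\dagger\Omega_2A,\qquad B=(Y^TV)^\dagger Y^TA,
\]
respectively. The rank-$k$ approximation $\hat A$ keeps only the leading $k\times k$ block of $L$ in $V\hat QLP^T$.

\begin{cor}
The following statements hold for each of the three algorithms.
\begin{enumerate}
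\item[(i)] For every $A$ and every $j\le\operatorname{rank}B$, with $\Delta=\|A-VB\|$,
\[
\frac{\sigma_j(A)-\Delta}{\sqrt l}\le|l_{jj}|\le e^{\gamma_2j+C\sqrt l\log n}\,(\sigma_j(A)+\Delta).
\]
\item[(ii)] Let $\gamma<\gamma_2$, let $k$ be large, and let $m,n\ge l$. There is a matrix $A$ of rank $l$ for which $|l_{kk}|\ge e^{\gamma k}\sigma_k(A)$ with probability one. There is also one for which $\|A-\hat A\|\ge e^{\gamma k}\sigma_{k+1}(A)$ with probability one.
\end{enumerate}
\end{cor}
\begin{proof}
For (i), apply Theorem \ref{upper} to $B$ and \eqref{inter} to $L^T$, and use $|\sigma_j(B)-\sigma_j(A)|\le\Delta$.

For (ii), let $A_j$ be the matrix of order $j\in\{k,k+1\}$ from Theorem \ref{lower} with $t=2$. Let $A$ be $A_j\oplus\frac12I_{l-j}$, padded with zeros. Almost surely $A=VV^TA$, and both $\Omega_2V$ and $Y^TV$ have full column rank. All three formulas then give $B=V^TA$, so $B^TB=A^TA$. Hence $L$ is the factor of a pivoted QLP decomposition of $A$, and $|l_{jj}|\ge e^{\gamma j}\sigma_j(A)$. For $j=k+1$, note that $\|A-\hat A\|\ge|l_{k+1,k+1}|$.
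\end{proof}

Thus the rank-revealing hypotheses in the analyses of these algorithms can be removed, but only at the price of an exponential factor with base $e^{\gamma_2}$. Oversampling does not remove this factor.

\section{Conclusions}
We have shown that the worst-case error factor of $t$ pivoted QR sweeps is $\exp((\gamma_t+o(1))n)$, with $\gamma_t$ given by \eqref{rec}. For Stewart's QLP decomposition the base is about $1.267$, compared with $2$ for pivoted QR. By \eqref{uniform}, the exponent has order $n/t^2$ uniformly for $t\le n^{1/4}/\sqrt{\log n}$ and large $n$. A polynomial factor needs $\Omega(\sqrt{n/\log n})$ sweeps, and a bounded factor needs $\Omega(\sqrt n)$.

For larger $t$, the term $\sqrt n\log n$ dominates our upper bound, and we do not know whether these numbers of sweeps suffice. The proof of Theorem \ref{lower} uses compactness and gives no rate of convergence in \eqref{limit}. The matrices of Theorem \ref{lowerU} are explicit.

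\end{document}
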